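# Bounds on the level number variance in the Anderson model and at a scale-invariant mobility edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the lattice Anderson model with time-reversal symmetry and a bounded, regular distribution of site energies, such as the box distribution. The variance of the number of levels $N$, averaged over a shrinking energy window, is proved to be bounded below in terms of the exact diffusion propagator. This holds at any disorder and at any energy where the density of states is positive, and implies that on average the variance grows at least as $\ln\langle N\rangle$. If the propagator has the scaling form expected at the mobility edge, which we assume and do not prove, the variance lies between $c\langle N\rangle$ and $(1-c)\langle N\rangle$ for $\langle N\rangle\gg1$, with $c>0$. For a Lorentzian window we bound the coefficient on both sides by explicit functionals of the scaling function. The law $\langle N\rangle^\gamma$, $\gamma<1$, is therefore incompatible with the scaling hypothesis from which it was derived.

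---

The variance of the number of levels in an energy interval is the simplest quantity that distinguishes the spectrum of a disordered metal from that of an insulator. In a metal it is expected to be logarithmic in $\langle N\rangle$ [1] up to the Thouless energy, and to follow the two-diffuson formula of Altshuler and Shklovskii [2] beyond it. In the localized region the levels form a Poisson process [3].

For the mobility edge, a linear law with a coefficient smaller than one was proposed in Ref. [4]. Kravtsov, Lerner, Altshuler and Aronov [5] combined a scaling form of the diffusion propagator with a sum rule and obtained instead $\langle N\rangle^\gamma$. Here $\gamma=1-(\nu d)^{-1}$ and $\nu$ is the correlation length exponent. Aronov and Mirlin [6] then argued that the sum rule does not survive the infinite-volume limit. Their $\sigma$-model estimates restore a linear term, with a coefficient of the order of the inverse conductance. This coefficient, the level compressibility, was related to fractal dimensions of the eigenfunctions, approximately in Ref. [7] and conjecturally in Ref. [8]. Numerical work supports the linear law [9].

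The rigorous results known to us concern other regimes: localized states [3], diffusive band matrices [10], macroscopic energy intervals [11], and weak disorder [12]. To our knowledge it has not been proved that critical scaling implies a compressibility different from $0$, or from $1$.

We prove both for the Anderson model of the orthogonal class, with no expansion in the inverse conductance. Let $\chi(s)$ be the ratio of variance to mean for a Lorentzian window that contains $s$ levels on average. Let $g(s)$ be the Thouless number of the region explored by the particle in the corresponding time. Wherever the density of states is positive, and with no scaling assumption, we show that

$$\chi(s)\ge\frac{c}{1+g(s)}.\tag{1}$$

This is one half of the relation proposed in Ref. [6]. If the propagator obeys critical scaling, with real-space scaling function $p$, then

$$0<\int\Big(\sqrt{1+p^2}-1\Big)\,d^dr\ \le\ \liminf_{s\to\infty}\chi(s)\ \le\ \limsup_{s\to\infty}\chi(s)\ \le\ \sqrt{1-I[p]}<1,\tag{2}$$

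where $I[p]$ is the Fisher information of $p$ with respect to dilations. Equation (2) is our principal result. Its bounds contain no microscopic parameter. For small $p$ the lower one reduces to $\frac12\int p^2$, which has the structure of the two-diffuson diagram.

We now specify the model and the limit. The Hamiltonian $H$ is the adjacency matrix of the torus $(\mathbb Z/L\mathbb Z)^d$, with $n=L^d$ sites, plus independent site energies $V_x$ with a common density $\rho$. We assume that $\rho$ vanishes outside $[-W,W]$, is continuous on this interval, and is positive in its interior. Put $\rho_+=\max\rho$, $B=2d+W\ge\|H\|$ and $G(z)=(H-z)^{-1}$, with $z=E+i\eta$.

The energy $E$ has the Gaussian density proportional to $\exp[-(E-E_0)^2/w^2]$, where $w\to0$ as $L\to\infty$. The symbols $\langle\cdots\rangle$ and Var refer to the disorder at fixed $E$, and $\langle\cdots\rangle_x$ to $V_x$ alone. An overbar is the average over $E$, while $\mathbb E$ and $\mathbb P$ refer to disorder and energy together.

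We assume that the density of states $\nu_0=\lim\pi^{-1}\mathbb E\,{\rm Im}\,G_{00}(E+i/n)$ is positive, and put $\Delta=(\nu_0n)^{-1}$. As in Ref. [5], the limit is

$$L\to\infty,\qquad s={\rm const},\qquad \eta=s\Delta/2\pi.\tag{3}$$

Let $N_s$ count the levels in $[E,E+s\Delta]$, and let $M_s=2\eta\,{\rm Im\,Tr}\,G(z)$ be the Lorentzian count. Both have limiting mean $s$. Define

$$\Sigma^2(s)=\lim\overline{{\rm Var}\,N_s},\qquad \chi(s)=s^{-1}\lim\overline{{\rm Var}\,M_s}.\tag{4}$$

Limits are taken along any sequence of sizes for which they exist. Such sequences are provided by compactness, as shown below. The diffusion propagator and the Thouless number are

$$P_\eta(y)=\frac{\eta}{\pi\nu_0}\,\mathbb E|G_{0y}(z)|^2,\qquad g(s)=\liminf_{L\to\infty}\,s\mathcal V/n.\tag{5}$$

Here $\sum_yP_\eta(y)\to1$, and $\mathcal V$ is the least number of sites carrying $P_\eta$-weight at least $\frac12$. In particular $g(s)\le s$.

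**Theorem A.** *Suppose that $nw/\ln n\to\infty$, or else that $w=0$ and $\sqrt\rho$ is Lipschitz on the whole real line. There is $c=c(d,\rho,\nu_0)>0$ such that, for all $s>0$, Eq. (1) holds and*

$$\frac1s\int_0^s\Sigma^2(r)\,dr\ \ge\ c\int_0^s\frac{dr}{1+g(r)}\ \ge\ c\ln(1+s).\tag{6}$$

Thus, up to a constant, the spectrum is never more rigid than the Wigner-Dyson one. A bounded Thouless number already excludes $\Sigma^2\propto s^\gamma$ with $\gamma<1$.

For the mobility edge put $L_\eta=(2\pi\nu_0\eta)^{-1/d}$ and label the sites by $y\in(-L/2,L/2]^d$. The scaling hypothesis is that $w\sqrt n\to\infty$ and that, for some probability density $p$ on $\mathbb R^d$,

$$\frac{\eta}{\pi\nu_0}\sum_y\big\langle|G_{0y}(E+i\eta)|^2\big\rangle\,\theta(y/L_\eta)\ \longrightarrow\ \int\theta p\,d^dr.\tag{7}$$

This is required for every bounded continuous $\theta$, along all sequences with $E-E_0=O(w)$ and $1/n\ll\eta\le w$. It is the scaling law of Ref. [5], written in real space at the frequency $\omega=2i\eta$. The Harris inequality $\nu>2/d$ [13], also used there, leaves room for a window $L^{-d/2}\ll w\ll L^{-1/\nu}$ inside the critical region.

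With $p_\tau(r)=e^{-\tau}p(e^{-\tau/d}r)$, let

$$I[p]=\limsup_{\tau\downarrow0}\frac4{\tau^2}\int\big(\sqrt{p_\tau}-\sqrt p\big)^2d^dr.\tag{8}$$

For sufficiently regular $p$ this is $\int p\,(1+d^{-1}r\cdot\nabla\ln p)^2$. The triangle inequality gives $I[p]\ge4\int(\sqrt{p_1}-\sqrt p)^2>0$.

**Theorem B.** *Under the scaling hypothesis, Eq. (2) holds, and*

$$0<\liminf_{s\to\infty}\Sigma^2(s)/s\le\limsup_{s\to\infty}\Sigma^2(s)/s<1.\tag{9}$$

*If $\Sigma^2(s)/s$ converges, its limit obeys the bounds (2).*

Before the microscopic calculation we relate the two windows. The number of levels in any interval $J$ satisfies [14]

$$\langle N_J(N_J-1)\cdots(N_J-k+1)\rangle\le(\rho_+n|J|)^k.$$

Hence all moments of ${\rm Tr}\,f((H-E)/\Delta)$ are bounded in terms of $\sum_{l\in\mathbb Z}\sup_{[l,l+1]}|f|$. Also, the second moment is small if $f$ is bounded and supported in a short interval. By a diagonal argument the averaged variances converge along a subsequence, for all continuous $f$ with that sum finite and for all indicators of bounded intervals.

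For $w\gg\Delta$ the limit is a positive, translation-invariant quadratic form. By the Bochner-Schwartz theorem it equals $\int|\hat f|^2S(dt)$ with a measure $S\ge0$, the form factor. Gaussian smoothing extends this from Schwartz functions to our two windows:

$$\Sigma^2(s)=\int\frac{4\sin^2(st/2)}{t^2}\,S(dt),\qquad\chi(s)=s\int e^{-s|t|/\pi}S(dt).\tag{10}$$

Consequently

$$\int_0^s\chi(r)\,dr\le\pi^2\int\min(s^2,t^{-2})\,S(dt)\le\frac Cs\int_0^s\Sigma^2(r)\,dr,$$

and Eq. (6) follows from Eq. (1).

The sum rule of Ref. [5] would require $d\Sigma^2/ds\to0$. In its place we shall prove, under the scaling hypothesis, that $\Xi(s)=s-\Sigma^2(s)$ satisfies

$$0\le\Xi(s')-\Xi(s)\le2(s'-s)\qquad(0\le s\le s').\tag{11}$$

Equations (2) and (11) imply the rest of Theorem B. Indeed, let $k_s(r)=2(s/\pi)^2r/[r^2+(s/\pi)^2]^2$, a probability density on $r>0$ bounded by $\pi/s$. Fubini's theorem and Eq. (10) give $\chi(s)=-\int k_s'\,\Sigma^2\,dr$. This proves the last assertion of the theorem by dominated convergence.

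It also gives $1-\chi(s)=\int k_s\,d\Xi\ge0$. Splitting this integral at $r=As$ yields

$$1-\chi(s)\le\pi\,\Xi(As)/s+A^{-2}.$$

Splitting the second integral in Eq. (10) at $|t|=1/s$, and using $\chi\le1$, yields

$$\chi(As)\le2A\,\Sigma^2(s)/s+2e^{-A/2\pi}.$$

With $A$ large and fixed, these two inequalities turn Eq. (2) into Eq. (9). It remains to prove Eqs. (1), (11) and (2).

The microscopic calculation starts from the dependence of $G$ on one or two site energies. Throughout, $0<\eta\le1$ unless a real energy is indicated. Let $H^{(x)}$ be $H$ with the site $x$ removed. The Schur formula gives

$$G_{xx}=\frac1{V_x-\zeta_x},\qquad\det(H-z)=(V_x-\zeta_x)\det(H^{(x)}-z),\tag{12}$$

where $\zeta_x(z)$ is rational, independent of $V_x$, and has ${\rm Im}\,\zeta_x\ge\eta$. The vector $u_y=G_{0y}/G_{00}$ is independent of $V_0$. Since $G$ is symmetric, the identities $G'=G^2$ and ${\rm Im}\,G=\eta GG^\dagger$ become

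$$\zeta_0'=\sum_yu_y^2,\qquad{\rm Im}\,\zeta_0=\eta\sum_y|u_y|^2.\tag{13}$$

Let $h$ be the Poisson extension of $\rho$ to the upper half-plane, with $h=\rho$ on the real axis. It is continuous except possibly at $\pm W$. As in Wegner's estimate [15],

$$\langle{\rm Im}\,G_{xx}\rangle_x=\pi h(\zeta_x)\le\pi\rho_+,\qquad\langle|G_{0y}|^2\rangle_0=\pi h(\zeta_0)\frac{|u_y|^2}{{\rm Im}\,\zeta_0}.\tag{14}$$

The mean density of states is therefore bounded. So, for $w\gg\Delta$, any $\eta\ll w$ may be used in the definition of $\nu_0$.

For $y\ne0$ the two-site Schur formula gives

$$\zeta_0=a+\frac{b^2}{V_y-\tilde a},\qquad u_y=\frac b{V_y-\tilde a},\qquad\zeta_y=\tilde a+\frac{b^2}{V_0-a},\tag{15}$$

where $a,\tilde a,b$ do not depend on $V_0,V_y$, and ${\rm Im}\,a,{\rm Im}\,\tilde a\ge\eta$. Up to the terms $z$ and $H_{0y}$, each of $a,\tilde a,b,\zeta_x$ is a sum of boundedly many Green's functions of $H$ with sites removed. The bound $\langle|G_{xy}|^{1/2}\rangle\le C$ of Ref. [16] holds for any hopping matrix, so all these variables are tight.

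We also need to control the site energies near $\pm W$. Let $x'$ be a neighbor of $x$. For $|E|\le B+3$, row $x'$ of $(H-z)G=1$ gives

$$|G_{xy}|^2\le C\delta_{x'y}+C\sum_{0<|x''-x|\le2}|G_{x''y}|^2.\tag{16}$$

Freeze $V_x=v$ with $|v|\le W+1$, multiply by $\eta$, sum over $y$, and apply Eq. (14) at the sites $x''$. The result is $\langle{\rm Im}\,(v-\zeta_x)^{-1}\rangle\le C$. This also holds for $|E|>B+3$, where $\|G\|\le1$. Integrating over $v$ we get, for any interval $J$ and $\delta\le\frac12$,

$$\mathbb E[{\rm Im}\,G_{00};\,V_0\notin J]\le C\,\mathbb P(V_0\notin J),\qquad\mathbb P(|\zeta_x\mp W|\le\delta)\le C\delta.\tag{17}$$

The proof of Eq. (1) rests on the fact that in a time $1/\eta$ the particle scatters at most about $1/\eta$ times. Spectral functions are thus essentially polynomials of this degree in $V$. A polynomial of limited degree cannot be sensitive to many variables unless it has a large variance, a principle familiar from the analysis of Boolean functions [17].

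Let $(\cdot,\cdot)$ and $\|\cdot\|$ now refer to $L^2$ of the disorder. Let $\mathcal D_x$ multiply the $k$th orthogonal polynomial in $V_x$ by $k$. Put $\mathcal D=\sum_x\mathcal D_x$, and let $f_k$ be the component of $f$ with $\mathcal D=k$. Suppose that $f(z)$ is analytic outside $[-B,B]$, that $\|f(z)\|^2\le A$ there, and that $f_k(z)=O(z^{-k})$ at infinity. We claim that, for $0<w\le1$,

$$\overline{\|\mathcal Df\|^2}\le C\,\overline{\|{\rm Im}\,f'\|^2}+CA/w^2.\tag{18}$$

To see this write $z=\frac B2(\xi+\xi^{-1})$ with $|\xi|<1$. Each $\xi^{-k}f_k$ is analytic in the disc. The maximum principle, applied to finite sums, gives

$$\sum_k|\xi|^{-2k}\|f_k\|^2\le A.\tag{19}$$

Put $t_k=k/4B$. On the line ${\rm Im}\,z=\eta+w$ one has $|\xi|\le e^{-w/2B}$, so that $|\xi|^{-2k}\ge e^{4wt_k}\ge w^2t_k^2e^{2wt_k}$.

Let $\varphi(z)=(\pi w^2)^{-1/4}\exp[-(z-E_0-i\eta)^2/2w^2]$. On the line ${\rm Im}\,z=\eta$ its square is the density of $E$. Moving up by $w$ multiplies $|\varphi|^2$ by $e$, and multiplies the Fourier component $e^{itE}$ of $\varphi f_k$ by $e^{-wt}$. Since $t_k^2\le t^2+t_k^2e^{2w(t_k-t)}$ for all real $t$, Plancherel's theorem yields

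$$t_k^2\,\overline{\|f_k\|^2}\le\int\|(\varphi f_k)'\|^2dE+e\,t_k^2e^{2wt_k}\,\overline{\|f_k(z+iw)\|^2}.$$

Summing over $k$ and using Eq. (19) gives Eq. (18) with $f'$ in place of ${\rm Im}\,f'$. Finally, $|f'|^2=2({\rm Im}\,f')^2+{\rm Re}\,f'^2$. The average of the last term is $O(A/w^2)$, as one sees by shifting the contour up by $w$ and using Cauchy's estimate. This proves Eq. (18).

We apply it to $\Phi(z)={\rm Tr}\ln(1-H/z)$. Since ${\rm Tr}\,H^l$ has degree $l$ in $V$, we have $\Phi_k=O(z^{-k})$. For $\zeta\notin[-W,W]$ define $j(\zeta)$ by $\zeta=\frac W2(j+j^{-1})$, $|j|<1$. By Eq. (12), $\zeta_x\notin[-W,W]$ when $z\notin[-B,B]$. The dependence of $\Phi$ on $V_x$ is then given by the Chebyshev series

$$\ln(\zeta_x-V_x)={\rm const}-2\sum_{l\ge1}\frac{j(\zeta_x)^l}{l}\,T_l(V_x/W).$$

The density $\rho$ is bounded by a multiple of the arcsine density. So the squared distance of this function from the polynomials of degree at most $k$ is at most $C/(k+1)$.

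The quadratic form of $\min(\mathcal D_x,k_0)$ is the sum of these squared distances over $k<k_0$. Also $\min(\mathcal D,k_0)\le\sum_x\min(\mathcal D_x,k_0)$. Therefore, uniformly in $z$,

$$\big(\Phi,\min(\mathcal D,k_0)\Phi\big)\le Cn\ln k_0\qquad(k_0\ge2).\tag{20}$$

Take $k_0=\lceil1/w\rceil$. The degrees below $k_0$ contribute at most $Cnk_0\ln k_0$ to $\|\mathcal D\Phi\|^2$. To the remaining part of $\Phi$ we apply Eq. (18), with $A=Cnk_0^{-1}\ln k_0$. Since $\Phi'=-{\rm Tr}\,G-n/z$, translation invariance gives

$$n\eta^2\sum_{y\ne0}\overline{(\Phi,\mathcal D_0\mathcal D_y\Phi)}\le\eta^2\,\overline{\|\mathcal D\Phi\|^2}\le C\,\overline{{\rm Var}\,M_s}+C\,\frac{n\eta^2}{w}\ln\frac1w.\tag{21}$$

The last term vanishes in the limit (3) if $nw/\ln n\to\infty$.

Next we bound the left side from below. For a compact interval $J\subset(-W,W)$ and a Hilbert-space-valued function $X$ of one site energy,

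$$(X,\mathcal DX)\ge c_J\iint_{J\times J}\frac{\|X(v)-X(v')\|^2}{(v-v')^2}\,dv\,dv'.\tag{22}$$

Indeed, the left side is a sum of squared distances from spaces of polynomials, so it is monotone in the weight. We may therefore replace $\rho$ by a small multiple of the semicircle density on a slightly larger interval. Rescaled to $[-2,2]$, the orthonormal polynomials of that density satisfy

$$\frac{U_k(v)-U_k(v')}{v-v'}=\sum_{l<k}U_l(v)\,U_{k-1-l}(v').$$

So for the semicircle weight the form equals the mean square difference quotient, which proves Eq. (22). This is the identity behind the free Poincaré inequality [18].

Now let $X(\zeta)$ be defined on the upper half-plane, and suppose that for some set $\Omega$

$$\|X(\zeta)-X(\tilde\zeta)\|\ge\kappa\,\frac{|\zeta-\tilde\zeta|}{{\rm Im}\,\zeta}\qquad\text{if }\zeta\in\Omega,\ |\zeta-\tilde\zeta|\le\tfrac12{\rm Im}\,\zeta.\tag{23}$$

Then for any set $\mathcal A$ of sites not containing $0$,

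$$\sum_{y\in\mathcal A}\overline{\big(X(\zeta_0),\mathcal D_yX(\zeta_0)\big)}\ge\frac{c_J\kappa^2\,\Theta^2}{|\mathcal A|+\Theta},\qquad\Theta=\sum_{y\in\mathcal A}\mathbb E\big[|G_{0y}|^2;\ \zeta_0\in\Omega,\ V_y\in J\big].\tag{24}$$

To prove this, regard $\zeta_0$ as a function of $v=V_y$. By Eq. (15), its speed in the hyperbolic metric is $\ell(v)=|u_y|^2/{\rm Im}\,\zeta_0$, and

$$|\zeta_0(v)-\zeta_0(v')|=|v-v'|\,|u_y(v)u_y(v')|.$$

If $|\int_v^{v'}\ell|\le\frac13$, then ${\rm Im}\,\zeta_0$ changes by at most a factor $e^{1/3}$, and $|\zeta_0(v)-\zeta_0(v')|\le\frac12{\rm Im}\,\zeta_0(v)$. If also $\zeta_0(v)\in\Omega$, the integrand in Eq. (22) is at least $e^{-1/3}\kappa^2\ell(v)\ell(v')$. For each $v\in J$, the integral of $\ell$ over these $v'\in J$ is at least $\min(\frac13,\int_J\ell)$.

The double integral is thus at least $c\kappa^2Z^2/(1+Z)$, where $Z=\int_J1_\Omega(\zeta_0)\,\ell\,dv$. By Eq. (14), the term $y$ of $\Theta$ is at most $\pi\rho_+^2\,\mathbb EZ$. The function $Z^2/(1+Z)$ is convex and increasing, so Jensen's inequality gives Eq. (24).

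For $\Phi$ we choose $X(\zeta)=\mathcal D_0^{1/2}\ln(V_0-\zeta)\in L^2(\rho)$. Then $(\Phi,\mathcal D_0\mathcal D_y\Phi)=(X(\zeta_0),\mathcal D_yX(\zeta_0))$. Apply Eq. (22) to $\ln[1+(\zeta-\tilde\zeta)/(v-\zeta)]$, noting that $\ln(1+x)$ is bi-Lipschitz for $|x|\le\frac12$. This gives

$$\|X(\zeta)-X(\tilde\zeta)\|\ge c_J\,|\zeta-\tilde\zeta|\int_J\frac{dv}{|v-\zeta|^2}.$$

Hence Eq. (23) holds with $\kappa=c_J\epsilon$ on the set $\Omega$ where $\int_J{\rm Im}\,(v-\zeta)^{-1}dv\ge\epsilon$.

The restrictions in $\Theta$ cost little. By translation invariance and Eq. (17), the events $V_y\notin J$ and $\zeta_0\notin\Omega$ together contribute at most $C\,\mathbb P(V_0\notin J)+\rho_+\epsilon$ to $\eta\sum_y\mathbb E|G_{0y}|^2$.

Take the $\mathcal V$ sites of Eq. (5), remove $0$, and add the sites with $0<|y|\le2$. By Eq. (16) with $x=y=0$, the resulting set $\mathcal A$ still has $P_\eta$-weight bounded below. For $J$ large enough and $\epsilon$ small enough we therefore have $\Theta\ge c/\eta$. Equations (21) and (24) now give

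$$\overline{{\rm Var}\,M_s}\ge\frac{c\,n\eta}{1+\eta\mathcal V}-o(1),$$

which is Eq. (1).

If $\sqrt\rho$ is Lipschitz, the energy average can be removed by an argument like that of Chayes et al. [13]. Shifting $E$ by $\delta$ amounts to shifting all $V_x$. By the product formula for the Hellinger distance, this changes their law by at most $C|\delta|\sqrt n$ in total variation. The variables $N_s$, $M_s$ and $\eta n^{-1}\sum_x\sum_{y\in\mathcal A}|G_{x,x+y}|^2$ have bounded fourth moments, uniformly in $\mathcal A$. So $w=0$ and $w=n^{-3/4}$ give the same $\nu_0$, $\Sigma^2$ and $\chi$, and the same weights of sets up to $o(1)$. Replacing the weight $\frac12$ by $\frac12-o(1)$ does not affect the argument. This completes the proof of Theorem A.

We turn to the mobility edge and assume Eq. (7) from now on. The first step is to show that scaling forces the typical level width ${\rm Im}\,\zeta_0$ to vanish.

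Take $f(z)=j(\zeta_0(z))$. It is bounded by $1$, and its coefficient of $z^{-l}$ at infinity has degree at most $l$ in $V$. So Eq. (18) applies with $A=1$. Integrating $4|f'|^2=\nabla^2|f|^2$ by parts, and using $\eta|f'|\le1$, gives

$$\int_0^w\eta\,\mathbb E|f'|^2\,d\eta\le C.$$

Since $w\sqrt n\to\infty$, we can choose $n^{-1/2}\ll\eta_*\ll w$ with $\eta_*^2\,\mathbb E|f'|^2\to0$ at $\eta=\eta_*$. By Eq. (18) and the Cauchy-Schwarz inequality, $\eta_*\overline{(f,\mathcal Df)}\to0$.

Suppose that, along a subsequence, $\zeta_0(E+i\eta_*)$ lies with probability bounded below in a compact subset $\Omega$ of the open half-plane. Then

$$\eta_*\sum_y\mathbb E\big[|G_{0y}|^2;\,\zeta_0\in\Omega\big]=\pi\,\mathbb E\big[h(\zeta_0);\,\zeta_0\in\Omega\big]\ge c.$$

The term $y=0$ is $O(\eta_*)$. The terms with $|y|>C_1L_{\eta_*}$ contribute little for large $C_1$, by Eq. (7). So does the event $V_y\notin J$ for large $J$, by Eq. (17). Since $X=j$ satisfies Eq. (23) on $\Omega$, Eq. (24) applies with $|\mathcal A|\le C/\eta_*$ and $\Theta\ge c/\eta_*$. It gives $\eta_*\overline{(f,\mathcal Df)}\ge c$, a contradiction. By tightness,

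$${\rm Im}\,\zeta_x(E+i\eta_*)\to0\quad\text{in probability}.\tag{25}$$

We transfer this to the scale of the level spacing by harmonic measure, as in the value distribution theory of Ref. [19]. Fix $\mu$ with ${\rm Im}\,\mu\ge0$, put $z=E+\mu/n$, and let $|\theta_x|\le1$ be nonrandom real numbers. We claim that, in probability,

$$\zeta_x(z)-\zeta_x(E)\to0,\qquad h(\zeta_x(z))-\rho(\zeta_x(E))\to0,\tag{26}$$

$$\frac1n\sum_x\theta_x\big[h(\zeta_x(z))-\nu_0\big]\to0.\tag{27}$$

Let $E_*$ have our Gaussian law, put $z_*=E_*+i\eta_*$, and let $E-E_*$ be an independent Cauchy variable of width $\eta_*$. Because $\eta_*\ll w$, this changes the law of $E$ by $o(1)$ in total variation. Because $n\eta_*\to\infty$, the law of $z$ given $E_*$ is within $o(1)$ of the harmonic measure of its horizontal line, seen from $z_*$.

Put $\psi=(\zeta_x-i)/(\zeta_x+i)$, a bounded analytic function of $z$. The mean of $|\psi(z)-\psi(z_*)|^2$ under that harmonic measure is at most $1-|\psi(z_*)|^2\le4\,{\rm Im}\,\zeta_x(z_*)$. Hence $\zeta_x(z)-\zeta_x(z_*)\to0$, by Eq. (25) and tightness. By Eq. (17), also $h(\zeta_x(z))-h(\zeta_x(z_*))\to0$. Comparison with $\mu=0$ proves Eq. (26), and it suffices to prove Eq. (27) at $z_*$.

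Resampling one site changes $G(z_*)$ by a rank-one matrix of norm at most $2/\eta_*$. The Efron-Stein inequality gives ${\rm Var}\sum_x\theta_xG_{xx}\le Cn/\eta_*^2$. With the commuting projections $\Pi_x=1-\langle\cdot\rangle_x$ we also have

$$\Big\|\sum_x\theta_x\Pi_xG_{xx}\Big\|^2=\sum_{x,y}\theta_x\theta_y\,(\Pi_x\Pi_yG_{xx},\Pi_x\Pi_yG_{yy})\le\sum_{x,y}\|\Pi_xG_{yy}\|^2\le\frac{Cn}{\eta_*^2}.$$

Both bounds are $o(n^2)$. Moreover $\pi h(\zeta_x)={\rm Im}\,(G_{xx}-\Pi_xG_{xx})$, and $\langle{\rm Im}\,G_{xx}(z_*)\rangle\to\pi\nu_0$ by Eq. (7). This proves Eq. (27).

We can now compute the variance. For $X={\rm Tr}\,f(H)$ and $X_x=f(H)_{xx}$,

$${\rm Var}\,X=\sum_x\big\langle{\rm Cov}_x(X_x,X)\big\rangle+{\rm Cov}\Big(\sum_x\langle X_x\rangle_x,\,X\Big),\tag{28}$$

where ${\rm Cov}_x$ is the covariance over $V_x$ alone. We evaluate it by spectral averaging and interlacing, the tools of Ref. [14].

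The levels with weight at $x$ solve $\zeta_x(\lambda)=V_x$, and their weights are $1/\zeta_x'(\lambda)$. Averaging over $V_x$ thus turns the weighted sum over levels into $\int d\lambda\,\rho(\zeta_x(\lambda))$, with $V_x=\zeta_x(\lambda)$. So $\langle X_x\rangle_x$ equals $\int_E^{E+s\Delta}\rho(\zeta_x(\lambda))\,d\lambda$ for $N_s$, and $2\pi\eta\,h(\zeta_x)$ for $M_s$. In both cases the last term of Eq. (28) vanishes in the limit, by Eq. (27) and bounded convergence.

By the inertia formula for Schur complements, $N_s$ is a $V_x$-independent number plus

$$1[V_x<\zeta_x(E+s\Delta)]-1[V_x<\zeta_x(E)].$$

The $V_x$-average of this difference tends to zero by Eq. (26). Insert $V_x=\zeta_x(\lambda)$ and shift the energy average to $\lambda$, which costs $o(1)$. We obtain

$$\Xi(s)=\lim\int_0^s\frac{dr}{\nu_0}\,\mathbb E\Big[\rho(\zeta_0(E))\Big(1[\zeta_0(E+r\Delta)\le\zeta_0(E)]+1[\zeta_0(E-r\Delta)>\zeta_0(E)]\Big)\Big].\tag{29}$$

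The integrand does not depend on $s$ and lies between $0$ and $2+o(1)$. This proves Eq. (11).

For $M_s$, Eq. (12) shows that the $V_x$-dependent part of ${\rm Tr}\,G$ is $\zeta_x'G_{xx}$. With $m(\zeta)=\int\rho(v)(v-\zeta)^{-1}dv$ and $\zeta=\zeta_x$,

$${\rm Cov}_x(X_x,X)=2\eta^2\Big[\frac{\pi h(\zeta)}{{\rm Im}\,\zeta}\,{\rm Re}\,\zeta'-{\rm Re}\big(\zeta'm'(\zeta)\big)-2\,{\rm Im}\,m(\zeta)\,{\rm Im}\big(\zeta'm(\zeta)\big)\Big].$$

By Eq. (13), the last two terms contribute at most $C\eta\,{\rm Im}\,\zeta\,(|m'|+|m|^2)$. The function ${\rm Im}\,\zeta\,(|m'|+|m|^2)$ is bounded. It tends to zero as $\zeta$ approaches the real axis away from $\pm W$, because $\rho$ is continuous there. By Eqs. (17) and (26) these terms drop out, and

$$\chi(s)=\lim\frac1{\nu_0}\,\mathbb E\big[h(\zeta_0)\,{\rm Re}\,\sigma\big]=\lim\frac{\eta}{\pi\nu_0}\sum_y\mathbb E\big[|G_{0y}|^2\cos\alpha_y\big].\tag{30}$$

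Here $\alpha_y=\arg u_y^2$, and $\sigma=\eta\zeta_0'/{\rm Im}\,\zeta_0=\sum u_y^2/\sum|u_y|^2$ is the phase rigidity [20] of the wave $u$.

A vanishing compressibility would require the cosines in Eq. (30) to cancel. We show that the average over $V_y$ prevents this. Fix a continuous, compactly supported function $\theta$ with $0\le\theta\le\theta_+<1$, and put $\theta_y=\theta(y/L_\eta)$. The site $y=0$ has $\cos\alpha_0=1\ge\theta_0$ and needs no estimate.

Let $y\ne0$. By Eq. (15), as $v=V_y$ runs over the real line, $\alpha=\alpha_y$ makes one turn and $\zeta_0(v)$ describes a circle, as in Weyl's theory:

$${\rm Im}\,\zeta_0=Y-R\cos\alpha,\qquad|u_y|^2dv=R\,|d\alpha|,\qquad R=\frac{|b|^2}{2\,{\rm Im}\,\tilde a}<Y.\tag{31}$$

Here $Y$ is the height of the center. A uniform $\alpha$ corresponds to a Cauchy variable $v$ with center ${\rm Re}\,\tilde a$ and width ${\rm Im}\,\tilde a$. (If $b=0$, we keep this parametrization of $v$, and the formulas hold with $R=0$.) With $q=R/Y$, Eq. (14) gives

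$$\big\langle|G_{0y}|^2(\cos\alpha_y-\theta_y)\big\rangle_{0,y}=\pi\int_0^{2\pi}\rho(v)\,h(\zeta_0(v))\,F(\alpha)\,d\alpha,\qquad F=\frac{1-q\theta_y}{1-q\cos\alpha}-1.\tag{32}$$

We have $F\ge-1$, and the angular mean of $F$ is

$$\frac{1-q\theta_y}{\sqrt{1-q^2}}-1\ \ge\ \sqrt{1-\theta_y^2}-1.$$

The same lower bound holds for the mean of $\min(F,K)$, with $K$ depending only on $\theta_+$. To see this define $q_0$ by $2\sqrt{1-q_0^2}=1-\theta_+$ and put $K=1/(1-q_0)$. For $q\le q_0$ nothing is cut off. For $q>q_0$, the function $F+1$ is at least $(1-\theta_+)/[2(1-q_0\cos\alpha)]$, which is bounded by $K$ and has mean $1$.

Put $\omega_y=h(\zeta_0)h(\zeta_y)$, evaluated at the actual site energies. It follows that the expression (32) is at least

$$-2\pi^2\omega_y\Big(1-\sqrt{1-\theta_y^2}\Big)-\pi K\int_0^{2\pi}\big|\rho(v)h(\zeta_0(v))-\omega_y\big|\,d\alpha.\tag{33}$$

The last integrand is bounded, and $n\eta$ is fixed. So this term is negligible in Eq. (30) provided the integrand tends to zero in probability when $y$ and $\alpha$ are chosen uniformly. We now check this.

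By Eqs. (13) and (26), $n^{-1}\sum_y|u_y|^2\to0$, so $u_y\to0$. Equation (15) and tightness give $b\to0$, $\zeta_0-a\to0$ and $\zeta_y-\tilde a\to0$. For the last of these, $1/|V_0-a|$ is tight because $\rho$ is bounded. Thus ${\rm Im}\,a$, ${\rm Im}\,\tilde a$ and $v-\zeta_y$ tend to zero, and $\rho(v)-h(\zeta_y)\to0$.

If ${\rm Re}\,\tilde a$ stays away from $[-W,W]$, both products in the integrand tend to zero. The neighborhoods of $\pm W$ have small probability by Eq. (17). Since $|\zeta_0(v)-a|\le2R$, it remains to show that $R\to0$ on the event ${\rm Re}\,\tilde a\in J$, for each compact $J\subset(-W,W)$.

Suppose $R\ge\delta$, with $\delta\le\frac12$, and consider the $v$ for which $v-{\rm Re}\,\tilde a$ lies between $|b|^2/\delta$ and $2|b|^2/\delta$. There $|v-\tilde a|\le3|b|^2/\delta$ and $|\zeta_0(v)-a|\le\delta$. The integral of $|u_y|^2$ over this interval is at least $\delta/9$. So, once $b$ and ${\rm Im}\,a$ are small,

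$$\big\langle|u_y|^2;\ {\rm Im}\,\zeta_0\le1\big\rangle_y\ge c_J\,\delta.$$

By Eq. (13), the mean of the left side over $y$ and all other variables is at most $C(n\eta)^{-1}\mathbb E[{\rm Im}\,\zeta_0;\,{\rm Im}\,\zeta_0\le1]$, which tends to zero. Markov's inequality completes the check.

By Eq. (27), $\mathbb E\,\omega_y$ may be replaced by $\nu_0^2$ in the sum over $y$. Since $2\pi\nu_0\eta=L_\eta^{-d}$, Eqs. (30) and (33) give

$$\chi(s)\ge\limsup_{L\to\infty}\sum_y\Big[\theta_yP_\eta(y)-L_\eta^{-d}\Big(1-\sqrt{1-\theta_y^2}\Big)\Big].\tag{34}$$

Equation (7) holds however slowly $n\eta$ diverges, so it also governs the iterated limit $L\to\infty$, $s\to\infty$. The right side of Eq. (34) therefore tends to $\int(\theta p+\sqrt{1-\theta^2}-1)\,d^dr$. Letting $\theta$ approach $p/\sqrt{1+p^2}$ proves the lower bound in Eq. (2).

The upper bound expresses the fact that a wave with a rigid phase cannot spread. Let $|u|$ be the Euclidean length of $u$, and put $\hat u_y=|u_y|/|u|$. Only the part $u'_\perp$ of $du/dz$ orthogonal to $u$ changes $\hat u$. Since $u$ is analytic and $|u|^2={\rm Im}\,\zeta_0/\eta$,

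$$\sum_y(\partial_\eta\hat u_y)^2\le\frac{|u'_\perp|^2}{|u|^2}=\partial_z\partial_{\bar z}\ln|u|^2=\frac{1-|\sigma|^2}{4\eta^2}.\tag{35}$$

Let $\mathbb E'$ be the normalized average with the weight $\rho(\zeta_0(E))$, which does not depend on $\eta$. By Eqs. (14) and (26), $\sum_y|P_\eta(y)-\mathbb E'\hat u_y^2|\to0$. By Eq. (30), $\mathbb E'|\sigma|^2\ge\chi(s)^2-o(1)$. Equation (10) shows that $\chi(r)\ge e^{-\tau}\chi(s)$ for $e^{-\tau}s\le r\le s$. Integrating the speed (35) from $e^{-\tau}\eta$ to $\eta$ and using Minkowski's inequality, we find

$$\limsup_{L\to\infty}\sum_y\Big(\sqrt{P_{e^{-\tau}\eta}(y)}-\sqrt{P_\eta(y)}\Big)^2\le\frac{\tau^2}4\Big[1-e^{-2\tau}\chi(s)^2\Big].\tag{36}$$

As $s\to\infty$, the two propagators converge weakly on the scale $L_\eta$ to $p_\tau$ and $p$. The Hellinger distance is lower semicontinuous under weak convergence. Letting $s\to\infty$ and then $\tau\to0$ gives $I[p]\le1-\limsup\chi(s)^2$. This completes the proof of Theorem B.

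We end with the proposal of Ref. [5] to represent the critical levels as a classical gas with the repulsion $|s-s'|^{-\gamma}$. Under the scaling hypothesis, Eq. (9) excludes every gas whose number variance is sublinear. It does not exclude a correction of order $s^\gamma$ to the linear law. We have not proved the hypothesis (7) itself, nor that $\Sigma^2(s)/s$ converges. Our lower bounds use $G_{xy}=G_{yx}$, and we make no claim for the unitary and symplectic classes.

---

[1] F. J. Dyson and M. L. Mehta, J. Math. Phys. **4**, 701 (1963); K. B. Efetov, Adv. Phys. **32**, 53 (1983).

[2] B. L. Altshuler and B. I. Shklovskii, Sov. Phys. JETP **64**, 127 (1986).

[3] N. Minami, Commun. Math. Phys. **177**, 709 (1996).

[4] B. L. Altshuler, I. Kh. Zharekeshev, S. A. Kotochigova, and B. I. Shklovskii, Sov. Phys. JETP **67**, 625 (1988).

[5] V. E. Kravtsov, I. V. Lerner, B. L. Altshuler, and A. G. Aronov, Phys. Rev. Lett. **72**, 888 (1994).

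[6] A. G. Aronov and A. D. Mirlin, arXiv:cond-mat/9410118, in particular Eq. (30).

[7] J. T. Chalker, V. E. Kravtsov, and I. V. Lerner, arXiv:cond-mat/9609039; for the range of validity see A. D. Mirlin and F. Evers, arXiv:cond-mat/0003332.

[8] E. Bogomolny and O. Giraud, Phys. Rev. Lett. **106**, 044101 (2011).

[9] S. Jiricek, M. Hopjan, V. Kravtsov, B. Altshuler, and L. Vidmar, arXiv:2506.11675.

[10] L. Erdős and A. Knowles, arXiv:1309.5106 and arXiv:1309.5107.

[11] Y. Grinshpon and M. White, arXiv:2010.08972.

[12] *Delocalization and bulk universality for finite-volume Anderson models at weak disorder*, arXiv:2612.36895; OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint (2026).

[13] A. B. Harris, J. Phys. C **7**, 1671 (1974); J. T. Chayes, L. Chayes, D. S. Fisher, and T. Spencer, Phys. Rev. Lett. **57**, 2999 (1986).

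[14] J.-M. Combes, F. Germinet, and A. Klein, J. Stat. Phys. **135**, 201 (2009), Theorem 2.3.

[15] F. Wegner, Z. Phys. B **44**, 9 (1981).

[16] M. Aizenman and S. Molchanov, Commun. Math. Phys. **157**, 245 (1993).

[17] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).

[18] P. Biane, Acta Math. Sinica **19**, 497 (2003); M. Ledoux and I. Popescu, Trans. Amer. Math. Soc. **365**, 4811 (2013).

[19] S. V. Breimesser and D. B. Pearson, Math. Phys. Anal. Geom. **3**, 385 (2000).

[20] S. A. van Langen, P. W. Brouwer, and C. W. J. Beenakker, Phys. Rev. E **55**, R1 (1997).
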